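# An Order-Optimal Trade-Off Between Forward and Transposed Products for a Class of Linear Complementarity Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** He's projection and contraction method multiplies by $M$ and by $M^T$ in every iteration, while the extragradient method never uses $M^T$. We determine how much the transposed products are worth. Consider solvable linear complementarity problems in which $\|M\|\le 1$, the numerical range of $M$ lies in a known sector $|\arg z|\le\theta\le\pi/2$, and the start point is within distance one of a solution. With $k\ge1$ products by $M$ and $t\le k$ products by $M^T$, the smallest residual that can be guaranteed in all dimensions is, up to absolute constant factors,

$$\frac1{k^2}\left(\frac{k}{1+t\cos^2\theta}\right)^{2\theta/\pi}.$$

A deterministic projection method attains this bound, and no randomized method improves its order. Thus the first $\sec^2\theta$ transposed products gain at most a constant factor, and beyond that point the residual falls like $t^{-2\theta/\pi}$.

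**Key Words.** Projection, Linear complementarity problem, Transposed product, Numerical range, Lower complexity bound.

## 1. Introduction

Given a real $l\times l$ matrix $M$, a vector $q\in R^l$ and an index set $I\subset\{1,\dots,l\}$, put

$$F(u)=Mu+q,\qquad \Omega=\{u\in R^l \mid u_i\ge0 \text{ for } i\in I\}.$$

The generalized linear complementarity problem asks for a point $u\in\Omega$ with

$$\text{(GLCP)}\qquad F_i(u)\ge0,\quad u_iF_i(u)=0\quad(i\in I),\qquad F_i(u)=0\quad(i\notin I).\tag{1}$$

Equivalently, $(v-u)^TF(u)\ge0$ for all $v\in\Omega$. We assume that $M$ is positive semidefinite, possibly nonsymmetric, and that the solution set $\Omega^*$ is nonempty.

He [9] solved (1) by projected steps along the negative of

$$g(u)=M^Te(u)+F(u),\qquad e(u)=u-P_\Omega[u-F(u)].\tag{2}$$

In Section 6 of [9] he observed that Korpelevich's direction [10] is obtained from (2) by writing $-M$ for $M^T$, so that the two agree for linear programs. The comparison raises a question. *What does the transposed product buy, and how often must it be computed?* This matters when $M$ is given by a subroutine and $M^T$ requires a separate, more expensive adjoint computation.

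On the whole semidefinite class, a residual of order $1/k$ can be reached with $k$ forward products and no transposed ones [3], [19]. This order is optimal [17], [19]. If the symmetric part $H$ and the skew part $S$ of $M$ can be applied separately, a gap of order $\|H\|/k^2+\|S\|/k$ is attainable [5].

For linear equations, the effect of forbidding $M^T$ altogether has recently been studied in [4], [7] and [8]. The closest result is that of Chen, Epperly, Mahoney, Meyer and Urschel [4]. For normal matrices with condition number $\kappa$ and spectrum in a sector of half-angle $\theta$, they show that the transpose-free complexity grows like $\kappa^{\pi/(2\pi-2\theta)}$. These results concern access to $M^T$ that is either free or absent.

Our objective is the range in between. We give matching upper and lower bounds for every number $t\le k$ of transposed products, with constants independent of $\theta$. At $t=0$ the exponent agrees with [4]. The contribution is the dependence on $t$, which we have not found in the literature even for linear equations.

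Section 2 states the main theorem. Section 3 contains two lemmas on polynomials. Sections 4 and 5 construct the method and prove its convergence rate, and Section 6 proves the lower bound. Section 7 relates the constructions to earlier work.

We write $P_\Omega$ for the projection onto $\Omega$ and $\|\cdot\|$ for the Euclidean and spectral norms. Further,

$$H=\tfrac12(M+M^T),\qquad S=\tfrac12(M-M^T),\qquad \|x\|_H^2=x^THx .$$

A scalar added to a matrix denotes that multiple of the identity. The letters $c$ and $C$ denote positive absolute constants.

## 2. Measure Functions and the Main Theorem

He's measure functions are $\psi(u)=\|e(u)\|^2$ and $\varphi(u)=e(u)^TF(u)$. For $u\in\Omega$ we also use the backward error

$$\eta(u)=\min\{\|r\| \mid u \text{ solves (1) with } q+r \text{ in place of } q\}.$$

Index $i$ contributes $\min\{F_i(u),0\}^2$ to $\eta(u)^2$ if $i\in I$ and $u_i=0$, and contributes $F_i(u)^2$ otherwise. Comparing term by term gives

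$$\psi(u)\le\varphi(u)\le\eta(u)^2\qquad(u\in\Omega).\tag{3}$$

We bound $\eta$ from above and $\sqrt\psi$ from below, so the result holds for all three measures.

Let $\Sigma_\theta=\{\rho e^{i\omega}\mid\rho\ge0,\ |\omega|\le\theta\}$. We say that $M$ *has angle* $\theta$ if $z^*Mz\in\Sigma_\theta$ for all $z\in\mathbb C^l$. Angle $0$ means symmetric positive semidefinite, and angle $\pi/2$ means positive semidefinite. Every positive definite matrix has some angle below $\pi/2$. Put

$$\gamma=\frac{2\theta}{\pi},\qquad\alpha=2-\gamma,\qquad\sigma=\sec\theta\in[1,\infty],\qquad \Phi(k,t)=k^{-\alpha}(1+t\cos^2\theta)^{-\gamma}.$$

A *$(k,t)$-method* is given $\theta$, $I$, $q$ and a start point $u^0\in\Omega$. It may request at most $k$ products $Mx$ and at most $t$ products $M^Tx$, and then returns a point $\hat u$. The vectors and the order of the requests may be chosen adaptively and at random. All other computation is free.

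**Theorem 1.** *Let $0\le\theta\le\pi/2$, and let $k\ge1$ and $0\le t\le k$ be integers.*

(i) *There is a deterministic $(k,t)$-method with the following property. For every solvable problem (1) in which $M$ has angle $\theta$ and $\|M\|\le1$, it returns $\hat u\in\Omega$ with*

$$\eta(\hat u)\le C\,\Phi(k,t)\operatorname{dist}(u^0,\Omega^*).$$

(ii) *There is a dimension $l\le Ck^5$ with the following property. For every $I$ and every $(k,t)$-method, there is a problem (1) in which $M$ has angle $\theta$, $\|M\|\le1$, $H\succeq c\,\Phi(k,t)$ and $\operatorname{dist}(u^0,\Omega^*)=1$, and for which*

$$\mathbb E\operatorname{dist}(\hat u,\Omega^*)\ge\tfrac16,\qquad \mathbb E\sqrt{\psi(\hat u)}\ge c\,\Phi(k,t).$$

For example, at $\theta=\pi/4$ the optimal orders for $t=0$, $t=\sqrt k$ and $t=k$ are $k^{-3/2}$, $k^{-7/4}$ and $k^{-2}$. For every $\theta$, we have $\Phi(k,t)\ge\frac12\Phi(k,0)$ as long as $t\le\sec^2\theta$.

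**Corollary 1.** *Suppose that a forward product costs $1$, a transposed product costs $p\ge1$, and the total budget is an integer $B\ge2$. On the class in Theorem 1(i), with $\operatorname{dist}(u^0,\Omega^*)\le1$, the best residual that can be guaranteed in all dimensions has order*

$$B^{-2}\min\{B,\ p\sec^2\theta\}^{2\theta/\pi}.$$

*Proof.* Use (i) with $k=\lfloor B/2\rfloor$ and $t=\lfloor B/2p\rfloor$. Use (ii) with $k=B$ and $t=\lfloor B/p\rfloor$. In both cases $1+t\cos^2\theta$ is within a constant factor of $1+(B/p)\cos^2\theta$. □

**Corollary 2.** *Within the class in Theorem 1(i), consider the problems with $H\succeq1/\kappa$, and let $t\le k$. If $\kappa\Phi(k,t)\le c$, a $(k,t)$-method divides the distance to the solution by ten, and can be restarted to converge linearly. If $\kappa\Phi(k,t)\ge C$, no $(k,t)$-method guarantees this reduction in all dimensions, even in expectation.*

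*Proof.* On these problems $\operatorname{dist}(u,\Omega^*)\le\kappa\eta(u)$. Apply (i) and (ii). □

## 3. The Weights and a Quadratic Inequality

Let $0\le\beta\le1$ and write $(1-\zeta)^{-\beta}=\sum_{j\ge0}\omega_j\zeta^j$. For an integer $s\ge1$, define the Fejér mean

$$K_{s,\beta}(\zeta)=\sum_{j=0}^{s-1}\Big(1-\frac js\Big)\omega_j\zeta^j .$$

The method will use $\beta=1-\gamma$, and the lower bound will use $\beta=\gamma$.

**Lemma 1.** *The polynomial $K=K_{s,\beta}$ has nonnegative coefficients and $K(0)=1$. For $|\zeta|=1$,*

$$K(\zeta)\in\Sigma_{\beta\pi/2},\qquad |(1-\zeta)K(\zeta)|\le2,\qquad (s/2)^\beta\le K(1)\le s .$$

*Proof.* For $r<1$ the values of $(1-r\zeta)^{-\beta}$ on the unit circle lie in the closed convex set $\Sigma_{\beta\pi/2}$. The number $K(r\zeta)$ is an average of these values against the nonnegative Fejér kernel. Letting $r\to1$ gives the first assertion.

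Since $\omega_{j+1}/\omega_j=(\beta+j)/(j+1)\le 1$ whenever $\omega_j\neq0$, the coefficients of $K$ decrease from $1$. This gives the second assertion and $K(1)\le s$.

Finally, $sK(1)$ is the coefficient of $\zeta^{s-1}$ in $(1-\zeta)^{-\beta-2}$. Hence

$$K(1)=\prod_{j=2}^s\Big(1+\frac\beta j\Big)\ge\prod_{j=2}^s\Big(1+\frac1j\Big)^\beta\ge(s/2)^\beta .\qquad\square$$

**Lemma 2.** *Let $A(\zeta)=\sum_{j=0}^pa_j\zeta^j$ and $B(\zeta)=\sum_{j=0}^pb_j\zeta^j$ be real polynomials with $A(1)\ge0$ and*

$$\operatorname{Re}\,z^*[A(\zeta)H+B(\zeta)S]z\ge0\qquad(|\zeta|=1,\ z\in\mathbb C^l).\tag{4}$$

*Let $v_0,\dots,v_n\in R^l$, and put $v_i=v_0$ for $i<0$. Then*

$$nA(1)\Big\|\frac{pv_0+v_1+\dots+v_n}{n+p}\Big\|_H^2\le\sum_{i=1}^n\sum_{j=0}^pv_i^T(a_jH+b_jS)v_{i-j}+p\sum_{j=0}^p|a_j|\,\|v_0\|_H^2 .\tag{5}$$

*Proof.* Put $w_i=v_i$ for $-p<i\le n$ and $w_i=0$ for $n<i\le n+p$. Extend $w$ with period $N=n+2p$, and let $\hat w(\zeta)=\sum_iw_i\zeta^i$, summed over one period. By Parseval's identity,

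$$\sum_{i\bmod N}\ \sum_{j=0}^pw_i^T(a_jH+b_jS)w_{i-j}=\frac1N\sum_{\zeta^N=1}\hat w(\zeta)^*[A(\zeta)H+B(\zeta)S]\hat w(\zeta).$$

Take real parts and use (4) to discard all terms except $\zeta=1$. The right side is then at least $A(1)\|\hat w(1)\|_H^2/N$. This is at least the left side of (5), because $(n+p)^2\ge nN$.

On the left side, the indices $1\le i\le n$ give the double sum in (5), and the indices $n<i\le n+p$ give zero. For $-p<i\le0$, each $w_{i-j}$ equals $v_0$ or $0$. Since $v_0^TSv_0=0$, each of these $p$ indices contributes at most $\sum_j|a_j|\,\|v_0\|_H^2$. □

## 4. The Search Directions and the Algorithms

In this section we assume that

$$M\text{ has angle }\theta,\qquad\|M\|\le2,\qquad H\succeq\mu,\qquad0<\mu\le1 .\tag{6}$$

The unique solution is denoted by $u^*$. Section 5 removes the assumption $H\succeq\mu$.

Fix an integer $s\ge1$, and let $c_0,\dots,c_{s-1}$ be the coefficients of $K_{s,1-\gamma}(\zeta)/K_{s,1-\gamma}(1)$. Their sum is one. Put $h=1/(2c_0)$ and $\lambda=1/(2hs)$. Lemma 1 gives $h\ge s^{1-\gamma}/4$, so

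$$\lambda\le2s^{-\alpha}.\tag{7}$$

**Sweep** (of length $n$).
Given $x,z_0\in\Omega$ and $g\in R^l$, put $y_i=x$ for $i\le0$.
For $i=1,\dots,n$:

1. Form the affine map
$$G_i(u)=g+c_0M(u-x)+\sum_{j=1}^{s-1}c_jM(y_{i-j}-x).$$
2. Update
$$y_i=P_\Omega[z_{i-1}-hG_i(z_{i-1})],\qquad z_i=P_\Omega[z_{i-1}-hG_i(y_i)].$$

Return $z_n$ and $\bar y=\frac1n\sum_{i=1}^ny_i$.

If the vectors $M(y_i-x)$ are stored, a sweep takes $2n$ forward products and no transposed products.

**Lemma 3.** *With $v_0=x-u^*$ and $\bar v=\bar y-u^*$,*

$$n(g-Mv_0)^T\bar v+n\Big\|\frac{sv_0+n\bar v}{n+s}\Big\|_H^2\le s\|v_0\|_H^2+s\lambda\big(\|z_0-u^*\|^2-\|z_n-u^*\|^2\big).\tag{8}$$

*Proof.* The projection property and the bound $hc_0\|M\|\le1$ give

$$\begin{aligned}
hG_i(y_i)^T(z_i-u^*)&\le(z_{i-1}-z_i)^T(z_i-u^*),\\
hG_i(z_{i-1})^T(y_i-z_i)&\le(z_{i-1}-y_i)^T(y_i-z_i),\\
h[G_i(y_i)-G_i(z_{i-1})]^T(y_i-z_i)&\le\|y_i-z_{i-1}\|\,\|y_i-z_i\|.
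\end{aligned}$$

Adding these yields the usual extragradient inequality [10], [15]:

$$2hG_i(y_i)^T(y_i-u^*)\le\|z_{i-1}-u^*\|^2-\|z_i-u^*\|^2 .$$

With $v_i=y_i-u^*$ we have $G_i(y_i)=g-Mv_0+\sum_{j=0}^{s-1}c_jMv_{i-j}$. Sum over $i$ and apply Lemma 2 with $A=B=\sum_jc_j\zeta^j$ and $p=s$. Condition (4) holds because $A(\zeta)\in\Sigma_{\pi/2-\theta}$ and $z^*Mz\in\Sigma_\theta$. □

A single sweep already reduces the error.

**Algorithm A** (no transposed products).
Given $x\in\Omega$, take $s=\lceil(2/\mu)^{1/\alpha}\rceil$. Make one sweep of length $8s$ with $z_0=x$ and $g=F(x)$. Return $x^+=(x+8\bar y)/9$.

**Theorem 2.** *Under (6), Algorithm A uses at most $C\mu^{-1/\alpha}$ forward products, and its output $x^+\in\Omega$ satisfies*

$$\|x^+-u^*\|_H\le\tfrac12\|x-u^*\|_H .\tag{9}$$

*Proof.* Here $g-Mv_0=F(u^*)$, so the first term of (8) is nonnegative. By (7) we have $\lambda\le\mu$, and hence $\lambda\|v_0\|^2\le\|v_0\|_H^2$. Thus (8) gives $8s\|x^+-u^*\|_H^2\le2s\|v_0\|_H^2$. □

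To use transposed products sparingly, we run many short sweeps and apply $M^T$ only to their averages. This allows $H$ and $S$ to receive different weights.

Let $\theta<\pi/2$, and suppose that $s$ satisfies

$$\mu\le s^{-\alpha}\sigma^{-2}.\tag{10}$$

Put

$$m=\lceil240(s^\alpha\mu)^{-1/2}\rceil,\qquad n=\lceil384\sigma m\rceil,\qquad b=\frac{m-1}{8(1+2\sigma)} .$$

For integers $j$, let $\Lambda_j=\max\{m-|j|,0\}/m^2$. Define $a_0=\frac18$, $b_0=0$ and

$$a_j=\frac m4\Lambda_j-2b\sigma\Lambda_{j-m},\qquad b_j=b(2\Lambda_{j-m}-\Lambda_{j-2m})\qquad(1\le j\le3m).$$

Since $\sum_j\Lambda_j=1$ and $\sum_{j\ge1}\Lambda_j=(m-1)/(2m)$, we obtain

$$\sum_{j\ge1}a_j=\sum_{j\ge1}b_j=b,\qquad\sum_{j\ge0}a_j\ge\frac m{24\sigma},\qquad\sum_{j\ge0}|a_j|\le\frac m4 .\tag{11}$$

**Algorithm B** (one transposed product per sweep).
Given $x\in\Omega$, put $z^{(0)}=x$ and $\bar y_i=x$ for $i\le0$.
For $i=1,\dots,n$:

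1. Calculate
$$g_i=(b+1)F(x)+\sum_{j=1}^{3m}(a_jH+b_jS)(\bar y_{i-j}-x).$$
2. Make a sweep of length $s$ with data $x$, $z^{(i-1)}$ and $g_i$. Call its outputs $z^{(i)}$ and $\bar y_i$.
3. Store $M(\bar y_i-x)$ and $M^T(\bar y_i-x)$.

Return $x^+=(3mx+\sum_{i=1}^n\bar y_i)/(n+3m)$.

**Theorem 3.** *Assume (6), $\theta<\pi/2$ and (10), and put $N(\mu)=\sigma(s^\alpha\mu)^{-1/2}$. Algorithm B uses at most $CN(\mu)$ transposed products and $CsN(\mu)$ forward products. Its output $x^+\in\Omega$ satisfies (9).*

*Proof.* The counts follow from $n\le CN(\mu)$.

We first verify (4) for the polynomials $A$ and $B$ with coefficients $a_j$ and $b_j$. For $|\zeta|=1$, put $\chi=\zeta^m$ and

$$\Lambda(\zeta)=\sum_j\Lambda_j\zeta^j=\Big|\frac1m\sum_{j=0}^{m-1}\zeta^j\Big|^2\ge0 .$$

Then

$$\operatorname{Re}A(\zeta)=\Lambda(\zeta)\big(b+\tfrac18+b\sigma|1-\chi|^2\big),\qquad B(\zeta)=b\Lambda(\zeta)\big(1-(1-\chi)^2\big).$$

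Hence $\operatorname{Re}A\ge\sigma|\operatorname{Im}B|$. The number $z^*Sz$ is purely imaginary and $|z^*Sz|\le\tan\theta\,z^*Hz\le\sigma z^*Hz$. This proves (4).

Now put $v_i=\bar y_i-u^*$, so that $v_i=v_0=x-u^*$ for $i\le0$. By (11),

$$g_i-Mv_0=(b+1)F(u^*)+\sum_{j=1}^{3m}(a_jH+b_jS)v_{i-j}.$$

Apply (8) to the $i$th sweep and divide by $s$. Use $F(u^*)^Tv_i\ge0$ and $\frac14\|v_0+v_i\|_H^2\ge\frac18\|v_i\|_H^2-\frac14\|v_0\|_H^2$. This gives

$$\sum_{j=0}^{3m}v_i^T(a_jH+b_jS)v_{i-j}\le\tfrac54\|v_0\|_H^2+\lambda\big(\|z^{(i-1)}-u^*\|^2-\|z^{(i)}-u^*\|^2\big).$$

Sum over $i$ and apply Lemma 2 with $p=3m$. By (7) we have $\lambda/\mu\le m^2$, so (11) yields

$$\frac{nm}{24\sigma}\|x^+-u^*\|_H^2\le\Big(\frac54n+2m^2\Big)\|v_0\|_H^2 .$$

Condition (10) gives $m\ge240\sigma$. Therefore

$$\|x^+-u^*\|_H^2\le\Big(\frac{30\sigma}m+\frac{48\sigma m}n\Big)\|v_0\|_H^2\le\frac14\|v_0\|_H^2 .\qquad\square$$

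## 5. Convergence

We return to a solvable problem in which $M$ has angle $\theta$ and $\|M\|\le1$. Fix an integer $J\ge0$, and put

$$\mu_j=4^{j-J},\qquad\|x\|_j^2=x^T(H+\mu_j)x\qquad(0\le j\le J).$$

Then $\|x\|_j\le\|x\|_{j+1}\le2\|x\|_j$, and $M+\mu_j$ satisfies (6) with $\mu=\mu_j$. A *halving at level $j$* means one run of Algorithm A or B on a problem with matrix $M+\mu_j$.

**Algorithm C.**
Given $u^0\in\Omega$, put $x=u^0$.

1. For $j=J,J-1,\dots,0$, improve $x$ by three halvings for the map $F(u)+\mu_j(u-u^0)$.
2. Put $y_0=x$ and $F_0(u)=F(u)+\mu_0(u-u^0)$. For $j=1,\dots,J$, define
$$F_j(u)=F_{j-1}(u)+3\mu_{j-1}(u-y_{j-1}),$$
and obtain $y_j$ from $y_{j-1}$ by four halvings for $F_j$.
3. Return $\hat u=P_\Omega[y_J-F_J(y_J)]$.

Here $F_j$ denotes an affine map with matrix $M+\mu_j$, not a component of $F$.

**Theorem 4.** *Algorithm C gives $\eta(\hat u)\le25\cdot4^{-J}R$, where $R=\operatorname{dist}(u^0,\Omega^*)$.*

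*Proof.* We use the following estimate. Suppose that $\bar u$ solves the problem for an affine map $G$ whose matrix has symmetric part $H'\succeq0$. Suppose that $\tilde u$ solves it for $G(u)+\nu(u-y)$, where $\nu>0$. Adding the two variational inequalities gives $\|\tilde u-\bar u\|_{H'+\nu}^2\le\nu(y-\bar u)^T(\tilde u-\bar u)$. Hence

$$\|\tilde u-\bar u\|_{H'+\nu}\le\sqrt\nu\,\|y-\bar u\|.\tag{12}$$

Let $u^*$ be a solution nearest to $u^0$. Let $\tilde u_j$ solve the problem used at level $j$ of Step 1. By (12), $\|\tilde u_j-u^*\|_j\le\sqrt{\mu_j}R$.

Suppose that $\|x-u^*\|_j\le4\sqrt{\mu_j}R$ on entering level $j$. This is true for $j=J$. After three halvings, $\|x-\tilde u_j\|_j\le\frac58\sqrt{\mu_j}R$. Thus $\|x-u^*\|_j\le2\sqrt{\mu_j}R$, which gives the hypothesis at level $j-1$.

Let $p_j$ solve the problem for $F_j$, and put $\delta_j=\|y_j-p_j\|_j$. Since $p_0=\tilde u_0$, Step 1 gives

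$$\delta_0\le\sqrt{\mu_0}R,\qquad\|p_0-u^0\|\le2R .$$

By (12), $\|p_j-p_{j-1}\|_j\le2\delta_{j-1}$. Hence $\|y_{j-1}-p_j\|_j\le4\delta_{j-1}$, and four halvings give $\delta_j\le\delta_{j-1}/4$. In the Euclidean norm this implies

$$\|y_j-p_j\|\le8^{-j}R,\qquad\|p_{j+1}-p_j\|\le8^{-j}R .$$

Consequently $\|p_J-y_j\|\le3\cdot8^{-j}R$ and $\|p_J-u^0\|\le4R$. For $\Delta=F_J-F$ we obtain

$$\|\Delta(p_J)\|\le4\mu_0R+\sum_{j<J}9\mu_j8^{-j}R\le22\mu_0R .$$

The map $u\mapsto u-F_J(u)$ has matrix $-M$, so $\|\hat u-p_J\|\le\|y_J-p_J\|\le\mu_0R$. By the projection property, $\hat u$ solves (1) with $q+r$ in place of $q$, where

$$r=F_J(y_J)+\hat u-y_J-F(\hat u)=M(y_J-\hat u)+\Delta(\hat u).$$

The matrix of $\Delta$ is the identity. Thus $\|r\|\le(2+22+1)\mu_0R$. □

*Proof of Theorem 1(i).* Algorithm C makes at most seven halvings at each level. The quantities $\mu_j^{-1/\alpha}$ and $\mu_j^{-1/2}$ fall by a factor of at least two from one level to the next. The costs therefore form geometric sums.

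First use only Algorithm A. The total cost is at most $C_14^{J/\alpha}$ forward products, for an absolute constant $C_1\ge1$. If $k\ge C_1$, the largest affordable $J$ satisfies $4^{-J}\le4C_1^2k^{-\alpha}$.

If $k<C_1$, return $\hat u=P_\Omega[u^0-F(u^0)]$ instead. Then $\|\hat u-u^0\|\le3R$, and $\eta(\hat u)\le\|(1-M)(\hat u-u^0)\|\le6R$.

In both cases $\eta(\hat u)\le Ck^{-\alpha}R$. This proves the assertion whenever $t\cos^2\theta$ is bounded by an absolute constant.

Now let $\theta<\pi/2$ and $t\ge1$. Take $s=\lfloor k/t\rfloor\ge k/(2t)$ and put $\bar\mu=s^{-\alpha}\sigma^{-2}$. Use Algorithm B at the levels with $\mu_j\le\bar\mu$, and Algorithm A at the others.

Suppose that $\mu_0\le\bar\mu$. Then $N=N(\mu_0)\ge\sigma^2$, and all runs of Algorithm A together cost at most

$$C\bar\mu^{-1/\alpha}\le Cs\sigma^2\le CsN$$

forward products. By Theorem 3, the whole algorithm uses at most $C_2N$ transposed and $C_2sN$ forward products, where $C_2\ge1$ is absolute. It is thus a $(k,t)$-method provided that $C_2N\le t$, that is,

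$$\mu_0\ge\mu^*:=C_2^2\sigma^2s^{-\alpha}t^{-2}.$$

We may assume $t\ge2C_2\sigma^2$, since the other case has been settled. Then $4\mu^*\le\bar\mu\le1$, and we can choose $J$ with $\mu^*\le\mu_0<4\mu^*$. Theorem 4 gives

$$\eta(\hat u)\le C\sigma^2k^{-\alpha}t^{-\gamma}R\le C\sigma^{2(1-\gamma)}\Phi(k,t)R .$$

Finally, $\cos\theta\ge1-\gamma$, so $\sigma^{1-\gamma}\le(1-\gamma)^{-(1-\gamma)}\le e^{1/e}$. □

## 6. The Lower Bound

We construct a band matrix in which a forward product carries information one position to the right, while a transposed product carries it at most $6s$ positions. Its symbol is supplied by the next lemma.

**Lemma 4.** *Let $0\le\theta\le\pi/2$, let $s\ge1$ be an integer, and let $0<\delta\le1/(16s)$. There are a real Laurent polynomial $f(\zeta)=\sum_{j=-1}^{6s}f_j\zeta^j$ and a number*

$$\mu\ge\frac{(s/2)^\gamma\delta^2}{120}\min\Big\{\frac1{s\delta},\ \sigma^2\Big\}\tag{13}$$

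*such that $f(1-\delta)=0$ and, for $|\zeta|=1$,*

$$|f(\zeta)|\le5,\qquad f(\zeta)-\mu/2\in\Sigma_\theta .$$

*Proof.* Put $K=K_{s,\gamma}$, $D=K(1)$, $r=1-\delta$ and

$$k_0(\zeta)=-\zeta^{-1}(1-\zeta)^2K(\zeta).$$

On the unit circle $k_0=|1-\zeta|^2K$. By Lemma 1, $k_0\in\Sigma_\theta$ and $|k_0|\le4$ there.

If $\theta<\pi/4$, take $\mu=\delta^2K(r)/r$ and $f=\mu+k_0$. Then $\delta^2D/2\le\mu\le1$ and $\sigma^2\le2$, so all assertions hold.

Let $\theta\ge\pi/4$, and define $L_\pm(w)=\sin\theta\operatorname{Re}w\pm\cos\theta\operatorname{Im}w$. A number $w$ lies in $\Sigma_\theta$ exactly when both $L_+(w)$ and $L_-(w)$ are nonnegative. On the unit circle put

$$p_\pm=L_\pm(K),\qquad w=p_+p_-/D^2,\qquad\chi=\zeta^{2s}.$$

We have $0\le p_\pm\le D$ and $p_-(\zeta)=p_+(\bar\zeta)$. Hence $w$ is a real cosine polynomial of degree less than $2s$, with

$$0\le w\le p_\pm/D\le1,\qquad w(1)=\sin^2\theta\ge\tfrac12 .$$

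Therefore $X=\chi w$ is a real polynomial in $\zeta$ of degree less than $4s$, bounded by one on the unit disc. Bernstein's inequality gives $|X'|\le4s$ on the disc, and so $X(r)\ge\frac12-4s\delta\ge\frac14$.

Define

$$\nu=\frac D{30s^2}\min\{1,\ s\delta\sigma^2\},\qquad\mu=\frac{\delta^2K(r)}r+\nu X(r)(1-r^{2s}),$$

$$f=\mu+k_0+\nu X\cdot(\chi-1).$$

Then $f(r)=0$. Since $D\le s$, we have $\mu+2\nu\le1$, so $|f|\le5$ on the circle. Moreover $1-r^{2s}\ge s\delta$, and hence

$$\mu\ge\nu s\delta/4 .\tag{14}$$

This implies (13).

It remains to check the sector condition. Put $\tau=|\chi-1|\le2s|1-\zeta|$. Then

$$L_\pm(k_0)=|1-\zeta|^2p_\pm\ge\frac{Dw\tau^2}{4s^2}.$$

Also, $\chi(\chi-1)=(\chi-1)^2+(\chi-1)$ has modulus $\tau$, and its real part has absolute value at most $\frac32\tau^2$. Using $w\le1$, $\sin\theta\ge\frac23$ and $\nu\le D/(30s^2)$, we get

$$L_\pm(f-\mu/2)\ge w\Big(\frac\mu3-\nu\tau\cos\theta+\frac D{5s^2}\tau^2\Big).$$

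The quadratic in $\tau$ is nonnegative if $\nu^2\cos^2\theta\le4\mu D/(15s^2)$. This holds by (14) and the bound $\nu\cos^2\theta\le D\delta/(30s)$. □

*Proof of Theorem 1(ii).*

**The band matrix.** Apply Lemma 4 with

$$s=\Big\lceil\frac k{t+1}\Big\rceil\le\frac{2k}{t+1},\qquad\delta=\frac1{32k}.$$

Put $\rho=\min\{t+1,\sigma^2\}$. Then $\rho\ge\rho^\gamma$ and $\rho/(t+1)\ge1/(1+t\cos^2\theta)$. Thus (13) gives

$$\mu\ge ck^{-2}\Big(\frac k{t+1}\Big)^\gamma\rho\ge c\,\Phi(k,t).\tag{15}$$

Let $n=32k+6s(k+t+2)$, and let $Z$ be the $n\times n$ Toeplitz matrix with entries $Z_{ij}=f_{j-i}/5$. Its norm is at most $\max|f|/5\le1$. For a unit vector $z$, the number $z^*Zz$ is an average of values of $f/5$ on the unit circle. Hence $Z$ has angle $\theta$, and its symmetric part is $\succeq\mu/10$.

Let $\xi\in R^n$ be the unit vector with $\xi_i$ proportional to $(1-\delta)^i$. Because $f(1-\delta)=0$, the vector $Z\xi$ is supported on

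$$\Gamma_0=\{1\}\cup\{i\mid i>n-6s\}.$$

The number $\kappa_0=(1-\delta)^{32k}$ lies in $[\frac13,\frac12]$. Therefore

$$\sum_{16k<i\le32k}\xi_i^2\ge\kappa_0(1-\kappa_0)\ge\tfrac19 .\tag{16}$$

**The random problem.** Put $Q=n(k+t+2)$, $d=3Q$ and $l=nd\le Ck^5$. Split vectors of $R^l$ into $n$ blocks of length $d$. Let $U_1,\dots,U_n$ be independent, uniformly distributed orthogonal $d\times d$ matrices, and fix a unit vector $v\in R^d$. Define, block by block,

$$M_{ij}=Z_{ij}U_iU_j^T,\qquad u^*_i=u^0_i+\xi_iU_iv,$$

where $u^0$ is the vector of ones. Put $q=-Mu^*$.

The matrix $M$ is orthogonally similar to a direct sum of copies of $Z$. So it has angle $\theta$, $\|M\|\le1$ and $H\succeq\mu/10$. Since $\|u^*-u^0\|=1$, we have $u^*\ge0$. Thus $u^*$ is the unique solution of (1), whatever $I$ may be.

**Revealing the matrices.** Fix the random numbers of the method. We reveal the $U_i$ gradually, keeping a subspace $W\subset R^d$ and a set $\Gamma$ of block indices. Put

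$$V_i=W+Rv\quad(i\in\Gamma),\qquad V_i=W\quad(i\notin\Gamma).$$

At every stage the restriction of $U_i$ to $V_i$ is known. Conditionally on everything revealed, the $U_i$ are independent, and each is uniform among the orthogonal matrices with that restriction. By invariance of the uniform distribution, this property persists when we reveal $U_ia$ or $U_i^Ta$ for a known vector $a$ and enlarge $V_i$ accordingly. Initially $W=\{0\}$ and $\Gamma=\Gamma_0$.

To *examine* a known vector $x$, treat its blocks in turn. Let $x_i'$ be the component of $x_i$ orthogonal to $U_iV_i$. If $x_i'\ne0$, reveal

$$\omega=U_i^Tx_i'/\|x_i'\| .$$

Conditionally, $\omega$ is uniform on the unit sphere of $V_i^\perp$. Add $\omega$ to $W$, and reveal $U_j\omega$ for all $j$. After the examination, every $U_i^Tx_i$ is known and lies in $V_i$.

To answer a request for $Mx$, first examine $x$. Then add to $\Gamma$ every $i$ such that $Z_{ij}\ne0$ for some $j$ in the old set $\Gamma$, and reveal $U_iv$ for these $i$. Now $\sum_jZ_{ij}U_j^Tx_j\in V_i$ for every $i$, so $Mx$ is known. A request for $M^Tx$ is answered in the same way, with $Z^T$ in place of $Z$.

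We begin by answering a request for $Mu^0$. This makes $q$ known, because the blocks of $M(u^*-u^0)$ are $(Z\xi)_iU_iv$ and $Z\xi$ is supported on $\Gamma_0$. We then answer the requests of the method. Finally we examine $\hat u-u^0$.

**The error.** A forward product extends $\Gamma$ by at most one position to the right, and a transposed product by at most $6s$. Either kind extends it by at most $6s$ positions to the left. Since

$$k+2+6st\le16k,\qquad n-6s(k+t+2)=32k,$$

the final set $\Gamma$ contains no index with $16k<i\le32k$. For these indices $U_i^T(\hat u-u^0)_i\in W$. Hence (16) gives

$$\|\hat u-u^*\|\ge\tfrac13\sqrt{1-\|P_Wv\|^2}\ge\tfrac13\big(1-\|P_Wv\|^2\big).$$

At most $Q$ vectors $\omega$ are drawn, and they form an orthonormal basis of $W$. For each of them, the conditional expectation of $(v^T\omega)^2$ is at most $1/(d-Q)$. Thus $\mathbb E\|P_Wv\|^2\le\frac12$, and $\mathbb E\|\hat u-u^*\|\ge\frac16$.

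Now average over the random numbers of the method. Some fixed choice of the $U_i$ satisfies the same inequality, with the expectation taken over those numbers alone.

It remains to pass to $\psi$. For any $u$, write $x=u-u^*$ and $e=e(u)$, so that $F(u)=Mx$. The projection property gives $(Mx-e)^T(e-x)\ge0$. Therefore

$$\frac\mu{10}\|x\|^2\le x^TMx\le e^T(Mx+x)\le2\|e\|\,\|x\| .$$

Thus $\mathbb E\sqrt{\psi(\hat u)}\ge\mu/120$, and (15) completes the proof. □

## 7. Relationship to Other Methods

He's Algorithm PC has $t=k$, and Korpelevich's method has $t=0$. On the full semidefinite class, which contains the matrices of linear programming, Theorem 1 gives the order $1/k$ for every $t\le k$. Transposed products do not improve the worst-case order there. For each fixed $0<\theta<\pi/2$ they do improve it, and the order $k^{-2}$ of the symmetric case is recovered exactly when $t$ is proportional to $k$.

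For $s=1$ and $g=F(x)$, a sweep is the extragradient method. For larger $s$ it uses a truncated fractional integral of the past iterates. Fractional-order iterations were used for linear ill-posed equations by Zhang and Hofmann [20]. For linear equations, transpose-free bounds in terms of the numerical range also follow from Faber polynomials [2]. Lemma 2 is a frequency-domain positivity argument of the kind used in [13].

Measuring errors by the symmetric part is classical for nonsymmetric equations; see Widlund [18]. The two loops of Algorithm B resemble the sliding methods of Lan and Ouyang [11]. Those methods have separate oracles for the two parts of the operator. In our model, a product with $H$ or $S$ costs a transposed product, so the inner loop must work with $M$ itself. Step 2 of Algorithm C adapts the recursive regularization of [1] and [12].

Lower bounds from band matrices are standard [16], and the symbol $k_0$ is a truncated relative of the shifted Grünwald formula [14]. Gradually revealed random orthogonal matrices are used against randomized methods in [6] and [7]. The additional point in Lemma 4 is that the band has a prescribed, unequal width on the two sides of the diagonal while the angle $\theta$ is kept. This is what separates the two budgets.

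## 8. Conclusions

For problems with $\|M\|\le1$ and known angle $\theta$, the best dimension-independent residual after $k$ forward and $t\le k$ transposed products has order $\Phi(k,t)$. The method uses only projections onto $\Omega$ and linear combinations with coefficients fixed in advance. Its analysis applies unchanged to any closed convex set $\Omega$, with $\eta$ defined through the variational inequality. The lower bound already holds for the standard complementarity problem and for linear equations.

We have counted only matrix-vector products. The method stores up to $O(k)$ vectors, its constants are large, and we report no numerical experiments. Unlike Algorithm PC, it needs a bound on $\|M\|$ and on the angle. It remains open whether the same trade-off can be reached without these bounds and with a fixed number of stored vectors.
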